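\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\wh}{\widehat}
\newcommand{\Lin}{\textnormal{Lin}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bfseries\large EFFICIENCY BOUNDS FOR DONUT REGRESSION DISCONTINUITY DESIGNS WITH SEVERAL RUNNING VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regression discontinuity design with one running variable, a fixed donut of half-width $d$, and a curvature bound $M$, Noack and Rothe (2023) show that the identified set has length $2Md^2$ and that bias-aware confidence intervals are valid. We ask how much these intervals can be shortened. With one running variable, their excess length of order $n^{-1/5}$ cannot be improved at any regression function. With $k\ge2$ running variables and a straight boundary, they still have length at least $2Md^2$, although the identified set can be as small as a point. For $2\le k\le8$, a regular design, and sub-Gaussian errors of known scale, we construct an interval that is valid under the curvature bound alone. Its length exceeds that of the identified set by at most order $(\log n/n)^{1/(k+4)}$. The excess falls automatically to $n^{-(\beta-1)/(5\beta+k-6)}$ if the regression functions have H\"older smoothness $\beta\in(2,3]$. For a straight boundary and sufficiently large H\"older balls, we prove matching lower bounds, both for the effect at a point and for every weighted average along the boundary. Smoothness beyond $\beta=3$ does not improve the worst-case rate.
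\end{abstract}

\section{Introduction}

Donut regression discontinuity (RD) designs discard the observations nearest to the treatment threshold, because these may be affected by sorting, heaping, or spillovers \citep{barreca,auerbach}. The treatment effect must then be recovered by extrapolating across a gap. \citet{nr} develop the theory of such designs for a scalar running variable and regression functions whose second derivative is bounded by $M$. If the donut has fixed half-width $d$, the effect is identified up to an interval of length $2Md^2$, whatever the regression function. They also show that the bias-aware confidence intervals of \citet{ak} and \citet{kr} remain valid. In this paper, we study how far one can improve on these intervals.

The answer depends on the number of running variables. In geographic designs, treatment is determined by two coordinates, and the donut is a buffer along a border. Researchers can use the distance to the border as a scalar running variable, or they can use the bias-aware intervals of \citet{iw}, who bound the Hessian by $M$ in operator norm. With a straight border, either choice gives an interval of length at least $2Md^2$. The scalar theory suggests that this is simply the price of the donut.

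An example shows that it is not. Let the border be the line $x_1=0$, and suppose that the regression function equals $Mx_1x_2$ outside the buffer. In the direction $(1,1)$ it already bends upward as fast as the bound permits, so it cannot be continued above $Mx_1x_2$ inside the buffer. In the direction $(1,-1)$ it bends downward as fast as permitted, so it cannot be continued below. The effect at the border is therefore point identified. A weaker interaction $\gamma x_1x_2$ removes the fraction $\gamma^2/M^2$ from the identified set. The question is whether, and how quickly, a confidence interval can realize such gains while remaining valid for all functions that satisfy the curvature bound.

We obtain four results, all for a donut of fixed size. First, with one running variable, a suitably tuned interval of \citet{nr} is longer than the identified set by a term of order $n^{-1/5}$, and no valid interval has a better rate at any regression function. Second, with $k\ge2$ running variables and a straight boundary, the identified set is strictly shorter than $2Md^2$ whenever the slope towards the boundary has a nonzero derivative along the relevant part of the donut's edge. Third, for $2\le k\le8$, we construct a valid interval whose excess length over the identified set is at most of order
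\begin{equation}\label{rate}
\delta_n(\beta)=
\begin{cases}
(\log n/n)^{1/(k+4)}, & \beta=2,\\
n^{-(\beta-1)/(5\beta+k-6)}, & 2<\beta\le3,
\end{cases}
\end{equation}
where $\beta$ is the unknown H\"older smoothness of the regression functions. This result allows curved boundaries. It requires sub-Gaussian errors of known scale, and a density bounded above and below on retained regions without outward corners. Finally, for a straight boundary and large enough H\"older balls, we show that none of these rates can be improved, and that $\delta_n(3)$ is a lower bound even at an infinitely differentiable function. In a geographic design, the optimal rate thus moves from $(\log n/n)^{1/6}$ to $n^{-2/11}$ as smoothness increases, and then stops.

Our analysis builds on several earlier ideas. The formula for the identified set restates an extension theorem of \citet{wells} and \citet{legruyer}, in the form given by \citet{alm}. \citet{dowd} uses derivative bounds in scalar donut designs. \citet{pb} bound extrapolated values by optimizing Taylor bounds over the point of expansion, and estimate these bounds consistently. \citet{ksu} derive sharp bounds and estimation rates under a Lipschitz condition on the function itself, and leave confidence intervals as an open problem. Our interval directs the one-sided bounds of \citet{ak} at a pilot estimate. That valid inference on intersection bounds \citep{clr} can adapt to smoothness is known for conditional moment inequalities \citep{armstrong}. There the bounds involve levels of a conditional mean, and local averaging preserves their validity. Here they are nonlinear in its gradient at the edge of the data. To our knowledge, the rates \eqref{rate} and their optimality are new.

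Section~\ref{s:setup} introduces the model. Section~\ref{s:id} compares bias-aware intervals with the identified set. Section~\ref{s:ci} constructs the new interval, Section~\ref{s:lb} gives the lower bounds, and Section~\ref{s:con} concludes. All proofs are in the Appendix.

\section{Setup}\label{s:setup}

\subsection{Model and Estimand}

We observe an i.i.d.\ sample $(Y_i,X_i)$, $i=1,\dots,n$, with $X_i\in\R^k$. After removing the donut, the researcher retains the untreated units with $X_i\in S_0$ and the treated units with $X_i\in S_1$. The sets $S_0$ and $S_1$ are known, compact, and disjoint, and they do not change with $n$. This corresponds to the large donut regime of \citet{nr}. Nothing is assumed about the outcomes of discarded units.

We write $x=(x_1,x')$ for points of $\R^k$, $e_j$ for the $j$th unit vector, and $|\cdot|$ for both the Euclidean norm and the length of an interval. The smoothness class is
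\[
\F(M)=\{m\in C^1(\R^k): |\nabla m(x)-\nabla m(y)|\le M|x-y| \text{ for all } x,y\}.
\]
Its members are the functions with a Lipschitz gradient whose Hessian is bounded by $M$ in operator norm almost everywhere.

\begin{assumption}[Outcomes]\label{a:out}
If $X_i\in S_t$, then $Y_i=\mu_t(X_i)+\varepsilon_i$, where $\mu=(\mu_0,\mu_1)\in\F(M)^2$ and $\E(e^{\lambda\varepsilon_i}|X_i)\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. The constants $M,\sigma>0$ are known.
\end{assumption}

For a binary outcome one can take $\sigma=1/2$. Let $\nu$ be a known probability measure whose compact support $\B$ is a part of the treatment boundary, and write $\nu(m)=\int m\,d\nu$. The estimand and its identified set are
\[
\tau^*(\mu)=\nu(\mu_1-\mu_0),\qquad
T(\mu)=\{\tau^*(m): m\in\F(M)^2,\ m_t=\mu_t \text{ on } S_t,\ t=0,1\}.
\]
A point mass $\nu$ gives the effect at one location, and a diffuse $\nu$ gives an average along the boundary.

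\subsection{Further Regularity Conditions}

\begin{assumption}[Design]\label{a:des}
Each $S_t$ is a nonempty union of closed balls of radius $r>0$. On $S_0\cup S_1$, the running variable has a density that is bounded and bounded away from zero.
\end{assumption}

The next condition is used for the comparison with the scalar case and for the lower bounds. It is not needed for our general upper bound.

\begin{assumption}[Straight Boundary]\label{a:str}
We have $\B\subset\{x_1=0\}$ and $S_1\subset\{x_1\ge d\}$ for some $d>0$. For each $z\in\B$, the set $S_1$ contains the half-ball $\{x:x_1\ge d,\ |x-z-de_1|\le r\}$. The reflection of $S_0$ in $\{x_1=0\}$ satisfies the same conditions.
\end{assumption}

For $\beta\in[2,3]$ and $L>0$, let $\HH(\beta,L)$ be the set of pairs $\mu\in\F(M)^2$ such that, for $t=0,1$,
\[
\|\nabla^2\mu_t(x)-\nabla^2\mu_t(y)\|\le L|x-y|^{\beta-2}\quad\text{for all $x,y\in S_t$ outside a null set.}
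\]
Note that $\HH(2,2M)=\F(M)^2$. We use these classes only to evaluate length. Coverage is always required over all of $\F(M)^2$.

\subsection{Honest and Bias-Aware Intervals}

Fix $\alpha\in(0,1/2)$. For the lower bounds, we fix the law of $X_i$ and the conditional law of the discarded outcomes, and take $\varepsilon_i\sim N(0,\sigma^2)$ independent of $X_i$. We denote the resulting law of the sample by $P_\mu$. A sequence of intervals $C_n$ is \emph{honest} if
\[
\liminf_{n\to\infty}\inf_{\mu\in\F(M)^2}P_\mu(\tau^*(\mu)\in C_n)\ge1-\alpha.
\]
Every procedure that is uniformly valid under Assumption~\ref{a:out} has this property. We call $|C_n|-|T(\mu)|$ the \emph{excess length}.

A \emph{bias-aware} interval has the form $[\sum_iw_iY_i\pm\textnormal{cv}_{1-\alpha}(\bar b/\wh s)\wh s]$, where $\textnormal{cv}_{1-\alpha}(x)$ is the $1-\alpha$ quantile of $|N(x,1)|$ and $\wh s>0$ is a standard error. The weights vanish on discarded units. The number $\bar b$ bounds the absolute conditional bias over $\F(M)^2$ or, if distance is used as the running variable, over those pairs that depend on $x_1$ only.

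\section{Bias-Aware Intervals and the Identified Set}\label{s:id}

\subsection{One Running Variable}

Under Assumption~\ref{a:str}, linear extrapolation perpendicular to the boundary gives
\[
\tau_\Lin=\int\big\{\mu_1(d,z')-d\,\partial_1\mu_1(d,z')-\mu_0(-d,z')-d\,\partial_1\mu_0(-d,z')\big\}\,d\nu(z).
\]
For $k=1$, \citet{nr} show that $T(\mu)=[\tau_\Lin\pm Md^2]$. In this case their interval leaves room for improvement only in the constant of the second-order term.

\begin{proposition}\label{p:scalar}
Suppose that $k=1$ and that Assumptions~\ref{a:out}--\ref{a:str} hold.
\begin{enumerate}
\item[(i)] The bias-aware local linear donut interval with a uniform kernel, bandwidth $h=d+n^{-1/5}$, and $\wh s^2=\sigma^2\sum_iw_i^2$ has length $2Md^2+O_P(n^{-1/5})$.
\item[(ii)] For each $\epsilon>0$ there is a $c>0$ such that, for every honest $C_n$ and every $\mu\in\F(M)^2$,
\[
\liminf_{n\to\infty}P_\mu\big(|C_n|\ge2Md^2+cn^{-1/5}\big)\ge1-2\alpha-\epsilon.
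\]
\end{enumerate}
\end{proposition}

\subsection{Several Running Variables}

For $m\in\F(M)$, each point $y$ supplies an upper bound on $m(z)$, namely
\[
q_{m,y}(z)=m(y)+\nabla m(y)^\top(z-y)+\tfrac M2|z-y|^2 .
\]
The sharp bound also accounts for the fact that an extension must have a single gradient $p$ at $z$. Define
\begin{equation}\label{U}
Q_m(y,z,p)=q_{m,y}(z)-\frac{|p-\nabla q_{m,y}(z)|^2}{4M},\qquad
U_t[m](z)=\max_{p\in\R^k}\min_{y\in S_t}Q_m(y,z,p).
\end{equation}
The following is a direct consequence of \citet[Theorem 3.4]{alm}.

\begin{proposition}\label{p:id}
Under Assumption~\ref{a:des}, $U_t[m]$ is the largest element of $\F(M)$ that equals $m$ on $S_t$. Hence
\[
T(\mu)=\big[-\nu(U_1[-\mu_1]+U_0[\mu_0]),\ \nu(U_1[\mu_1]+U_0[-\mu_0])\big].
\]
\end{proposition}

With one running variable, the best point from which to extrapolate is the edge of the donut. With several, it depends on the regression function, and it generally differs between the upper and the lower bound. A bias-aware interval uses one set of weights for both bounds and cannot exploit this.

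\begin{example}[Interaction]\label{ex}
Let $k=2$, let Assumption~\ref{a:str} hold, and let each $\mu_t(x)$ equal $\gamma x_1x_2$ plus an affine function, with $|\gamma|\le M$. Suppose that for every $z\in\B$ the two points $(d,z_2\pm d\gamma/M)$ lie in $S_1$ and the two points $(-d,z_2\pm d\gamma/M)$ lie in $S_0$.
\end{example}

\begin{theorem}\label{t:id}
Suppose that $k\ge2$ and that Assumptions~\ref{a:out}--\ref{a:str} hold.
\begin{enumerate}
\item[(i)] Every bias-aware interval has length at least $2Md^2$.
\item[(ii)] We have $T(\mu)\subset[\tau_\Lin\pm Md^2]$. Both endpoints of $T(\mu)$ lie strictly inside this interval if the map $u\mapsto\partial_1\mu_1(d,u)$ has a nonzero derivative at $z'$ for all $z$ in a set of positive $\nu$-measure.
\item[(iii)] In Example~\ref{ex}, $T(\mu)=[\tau^*(\mu)\pm Md^2(1-\gamma^2/M^2)]$.
\end{enumerate}
\end{theorem}

For instance, $\gamma=M/2$ shortens the identified set by 25\%, and $\gamma=M$ reduces it to a point. In Example~\ref{ex}, the inefficiency of bias-aware intervals thus persists in large samples and can be arbitrarily large in relative terms.

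\section{Confidence Intervals}\label{s:ci}

We split the sample into two halves. The first is used to decide where to extrapolate from, and the second to compute bounds that are valid whatever that decision was. We describe the construction for one side $t$.

\subsection{Pilot Estimate}

Say that $m\in\F(M)$ \emph{fits} if, for every ball $B$,
\[
\Big|\sum_{X_i\in B\cap S_t}(Y_i-m(X_i))\Big|\le\sigma\sqrt{2(k+2)N(B)\log(n+1)},
\]
where the sum is over the first half of the sample and $N(B)$ is its number of terms. Say that $m$ is \emph{$b$-regular} if
\[
\|\nabla^2m(x)-\nabla^2m(y)\|\le\omega(b)\equiv\sqrt{\log n/(nb^{k+4})}
\]
for all $x,y\in S_t$ outside a null set with $|x-y|\le2b$. Find the largest $b\in\{r,r/2,r/4,\dots\}$ for which some $b$-regular function fits, and let $\wh\mu_t$ be a measurable choice of such a function. If no function fits, put $\wh\mu_t=0$. This is a variant of the multiscale estimators of \citet{nemirovski} and \citet{dk}.

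\subsection{Directed Bounds}

Let $w$ be a vector of weights on the second-half observations in $S_t$. Write $w(m)=\sum_iw_im(X_i)$, and define the worst-case bias
\[
\bar b(w)=\sup_{m\in\F(M)}\{\nu(m)-w(m)\}\in[0,\infty].
\]
With $D$ the diameter of $S_0\cup S_1\cup\B$, put
\[
\|g\|_t=\sup_{S_t}|g|+16\sqrt k\,D\sup_{S_t}|\nabla g|,\qquad
\W_t=\{w:|w(g)|\le\|g\|_t\text{ for all }g\in C^1(\R^k)\}.
\]
Restricting attention to $\W_t$ limits the effect of errors in the pilot. For $\kappa=\sigma\sqrt{2\log(2/\alpha)}$, let
\[
\wh w^{\pm}_t\in\operatorname*{argmin}_{w\in\W_t}\big\{\pm w(\wh\mu_t)+\bar b(w)+\kappa|w|\big\},\qquad
\wh V_t^\pm=\pm\sum_i\wh w^\pm_{t,i}Y_i+\bar b(\wh w_t^\pm)+\kappa|\wh w_t^\pm|.
\]
The objective is convex, lower semicontinuous, and coercive on the closed convex set $\W_t$, so a minimizer exists. If the objective is identically infinite, then $\wh V_t^\pm=\infty$. Our interval is
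\[
\wh C_n=\big[-\wh V_1^--\wh V_0^+,\ \wh V_1^++\wh V_0^-\big].
\]
It does not depend on $\beta$, $L$, or the density of $X_i$.

\begin{theorem}\label{t:ub}
Suppose that Assumptions~\ref{a:out} and~\ref{a:des} hold.
\begin{enumerate}
\item[(i)] For every $n\ge2$ and $\mu\in\F(M)^2$, we have $P(T(\mu)\subset\wh C_n)\ge1-\alpha$.
\item[(ii)] Let $2\le k\le8$. For every $\beta\in[2,3]$, $L>0$, and $\epsilon>0$, there is a $C<\infty$ such that
\[
\limsup_{n\to\infty}\sup_{\mu\in\HH(\beta,L)}P\big(|\wh C_n|>|T(\mu)|+C\delta_n(\beta)\big)\le\epsilon .
\]
\item[(iii)] In Example~\ref{ex}, if $\nu$ has a bounded density along the boundary, then $|\wh C_n|\le|T(\mu)|+O_P(n^{-1/5})$.
\end{enumerate}
\end{theorem}

To see where the rate in part (ii) comes from, consider estimating a slope from a layer of thickness $\delta$ and width $\ell\ge\delta$ along the edge of $S_t$. The worst-case bias is of order $\delta$, and the standard deviation is of order $(n\delta^3\ell^{k-1})^{-1/2}$. Widening the layer does not threaten coverage, because every point in it supplies a valid bound. It only brings in bounds that are less tight. Since these are being compared with their minimum, the loss is of order $\ell^{\beta-1}$. Equating the three terms gives $\delta=n^{-(\beta-1)/(5\beta+k-6)}$. At $\beta=2$, locating the minimum costs an additional logarithmic factor.

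\begin{remark}[Adaptation]
Honest intervals for point-identified quantities, such as the value of a function at a point, typically cannot shrink faster at smoother functions \citep{low,ak}. Proposition~\ref{p:scalar} shows the same for the excess length in scalar donut designs. With $k\ge2$, the width $\ell$ provides a tuning parameter that affects length but not validity, and this makes adaptation possible.
\end{remark}

\begin{remark}[Dimension]
The restriction $k\le8$ is used only to ensure that balls of radius $\delta_n(\beta)$ contain many observations.
\end{remark}

\section{Lower Bounds}\label{s:lb}

Our last result shows that the rates in Theorem~\ref{t:ub}(ii) are optimal. It places no restriction on the form of the interval, and holds for every choice of $\nu$.

\begin{theorem}\label{t:lb}
Suppose that $k\ge2$ and that Assumptions~\ref{a:des} and~\ref{a:str} hold.
\begin{enumerate}
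\item[(i)] For each $\beta\in(2,3]$ there are an $L<\infty$ and a fixed pair $\mu\in\HH(\beta,L)$ with the following property. For each $\epsilon>0$ there is a $c>0$ such that every honest $C_n$ satisfies
\[
\liminf_{n\to\infty}P_\mu\big(|C_n|\ge|T(\mu)|+c\,\delta_n(\beta)\big)\ge1-2\alpha-\epsilon.
\]
For $\beta=3$, the pair $\mu$ is infinitely differentiable.
\item[(ii)] There is a $c>0$ such that every honest $C_n$ satisfies
\[
\liminf_{n\to\infty}\sup_{\mu\in\F(M)^2}P_\mu\big(|C_n|\ge|T(\mu)|+c\,\delta_n(2)\big)\ge1-2\alpha .
\]
\end{enumerate}
\end{theorem}

One might expect that averaging along the boundary reduces the problem to one dimension and restores the rate $n^{-1/5}$. Theorem~\ref{t:ub}(iii) shows that this happens in Example~\ref{ex}, where different boundary points are extrapolated from different places. Theorem~\ref{t:lb} shows that it fails in general. Its proof constructs a regression function for which the sharp upper bound on a whole patch of the boundary is determined by just $k$ points on the edge of the donut. Only the data near those points can tighten the bound on the patch, so averaging over the patch does not reduce the noise.

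\section{Conclusions}\label{s:con}

With a fixed donut and one running variable, the bias-aware interval of \citet{nr} is rate optimal at every regression function once its bandwidth is suitably chosen. With several running variables, bias-aware intervals can be shortened at first order, down to the identified set, and \eqref{rate} gives the optimal speed of approach under our conditions. The interval $\wh C_n$ serves to show that these rates are attainable. We have not optimized its constants or studied its computation, and it requires a known sub-Gaussian scale, which is more than \citet{nr} assume. Versions with estimated variances, donuts that shrink with the sample size, and the case $k\ge9$ remain open.

\appendix
\section{Proofs of Main Results}

\subsection{Additional Notation and Auxiliary Results}

We write $B(x,b)$ for the closed ball with center $x$ and radius $b$. The positive constants $c$ and $C$ may change from line to line. They may depend on $k$, $M$, $\sigma$, $\alpha$, $\beta$, $L$, $\nu$, and the design, but not on $n$.

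Expanding the square in \eqref{U} gives
\begin{equation}\label{Q}
Q_m(y,z,p)=m(y)+\tfrac12(z-y)^\top(p+\nabla m(y))+\tfrac M4|y-z|^2-\tfrac1{4M}|\nabla m(y)-p|^2 .
\end{equation}
Put $v_m(y)=\frac12(y-z)+\frac1{2M}(\nabla m(y)-p)$, suppressing $z$ and $p$. Then \eqref{Q} implies
\begin{align}
\nabla_yQ_m(y,z,p)&=(MI-\nabla^2m(y))\,v_m(y),\label{grad}\\
Q_{m+g}(y,z,p)&=Q_m(y,z,p)+g(y)-v_m(y)^\top\nabla g(y)-\tfrac1{4M}|\nabla g(y)|^2,\label{pert}
\end{align}
where \eqref{grad} holds wherever the Hessian exists. We use two published facts about $m\in\F(M)$ \citep[Proposition 3.2 and Theorem 3.4]{alm}.
\begin{enumerate}
\item[(W1)] For all $y,z$, we have $m(z)\le Q_m(y,z,\nabla m(z))$.
\item[(W2)] For a nonempty set $S$, let $G(x)=\inf_{y\in S}q_{m,y}(x)+M|x|^2/2$, and let $\operatorname{conv}G$ be its convex envelope. Then $\operatorname{conv}G-M|\cdot|^2/2$ is the largest element of $\F(M)$ with the same values and gradients as $m$ on $S$.
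\end{enumerate}

The lower bounds use a standard two-point argument, as in \citet{low}. Pairs that agree on the retained regions generate the same law of the data. An honest $C_n$ therefore satisfies
\begin{equation}\label{cover}
P_\mu(\theta\in C_n)\ge1-\alpha-o(1)\quad\text{uniformly over }\mu\in\F(M)^2\text{ and }\theta\in T(\mu).
\end{equation}
Apply this to $\min T(\mu)$ under $P_\mu$ and to $\max T(\tilde\mu)$ under $P_{\tilde\mu}$, where $\tilde\mu_0=\mu_0$ and $\tilde\mu_1$ may depend on $n$. Bounding the total variation distance by Pinsker's inequality yields
\begin{equation}\label{two}
P_\mu\big(|C_n|-|T(\mu)|\ge\max T(\tilde\mu)-\max T(\mu)\big)\ge1-2\alpha-C\Big(n\int_{S_1}(\tilde\mu_1-\mu_1)^2\Big)^{1/2}-o(1).
\end{equation}
The same bound holds with $\min T(\mu)-\min T(\tilde\mu)$ in place of the difference of maxima.

\subsection{Proof of Proposition~\ref{p:scalar}}

(i) Let $\delta=n^{-1/5}$. With probability tending to one, the number $N$ of observations in $[d,d+\delta]$ is of exact order $n\delta$, and their sample variance $s_X^2$ is of exact order $\delta^2$. The weights on the treated side are $w_i=N^{-1}\{1-\bar X(X_i-\bar X)/s_X^2\}$. Hence $\sum|w_i|=O_P(1/\delta)$ and $\sum w_i^2=O_P(1/(n\delta^3))=O_P(\delta^2)$. By the bias formula in \citet[Section 4]{nr}, this side contributes
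\[
-\tfrac M2\sum w_iX_i^2=\tfrac M2\Big\{d^2-\sum w_i(X_i-d)^2\Big\}=\tfrac M2d^2+O_P(\delta)
\]
to $\bar b$. The other side is analogous. The claim follows because $0\le\textnormal{cv}_{1-\alpha}(x)-x\le C$ for $x\ge0$.

(ii) Let $\delta=\zeta n^{-1/5}$ with $\zeta>0$. There is a set $A\subset[d,d+\delta]$ of measure at least $\delta/2$ on which either $\mu_1''\le0$ throughout or $\mu_1''\ge0$ throughout. Let $g(x)=M\int_A(s-x)_+ds$, so that $g''=M\mathbf 1_A$ almost everywhere. Put $\tilde\mu_1=\mu_1+g$ in the first case and $\tilde\mu_1=\mu_1-g$ in the second. Then $\tilde\mu_1\in\F(M)$. Since $g$ is affine on $(-\infty,d]$, the identified set is shifted by $g(0)\ge Md\delta/2$ in absolute value. Moreover, $n\int_{S_1}g^2\le M^2\zeta^5$. The claim follows from \eqref{two} by taking $\zeta$ small. \qed

\subsection{Proof of Proposition~\ref{p:id}}

The set $S_t$ is the closure of its interior, so functions in $\F(M)$ that agree on $S_t$ also have the same gradients there. In (W2), write $\operatorname{conv}G(z)=\sup_\xi\inf_x\{G(x)-\xi^\top(x-z)\}$ and exchange the infima over $x$ and $y$. With $\xi=p+Mz$, the infimum over $x$ is that of a quadratic with Hessian $2MI$, and equals $Q_m(y,z,p)+M|z|^2/2$. The supremum over $p$ is attained, because $\min_yQ_m(y,z,p)$ is continuous in $p$ and tends to $-\infty$ as $|p|\to\infty$. This proves the first claim. The smallest extension is $-U_t[-m]$ by symmetry, and $T(\mu)$ is an interval because $\F(M)$ is convex. \qed

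\subsection{Proof of Theorem~\ref{t:id}}

(i) The functions $m_1(x)=M(d-x_1)_+^2/2$ and $m_0(x)=-M(d+x_1)_+^2/2$ belong to $\F(M)$, depend on $x_1$ only, and vanish on $S_1$ and $S_0$, respectively. As $\tau^*(m)=Md^2$, we have $\bar b\ge Md^2$. Now use $\textnormal{cv}_{1-\alpha}(x)\ge x$.

(ii) Let $m\in\F(M)$, $z\in\B$, and $y=(d,z'+u)$ with $|u|\le r$. Taylor's theorem along the edge gives $m(y)-(0,u)^\top\nabla m(y)\le m(d,z')+M|u|^2/2$. Therefore
\[
U_1[m](z)\le q_{m,y}(z)\le m(d,z')-d\,\partial_1m(d,z'+u)+\tfrac M2d^2+M|u|^2 .
\]
Taking $u=0$ and $m=\pm\mu_1$, and arguing in the same way on $S_0$, gives the inclusion. If $\partial_1m(d,\cdot)$ has a nonzero derivative at $z'$, a small $u$ in the direction of that derivative makes the right-hand side strictly smaller than at $u=0$. This applies to both $m=\mu_1$ and $m=-\mu_1$. Integrating over $z$ proves the claim.

(iii) Let $K=M-\gamma^2/M$ and $y(z)=z+(d,d\gamma/M)$. Then
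\[
U_1[\mu_1](z)\le q_{\mu_1,y(z)}(z)=\mu_1(z)+Kd^2/2 .
\]
Conversely, on $\{x_1<d\}$ the Hessian of $\mu_1(x)+K(d-x_1)_+^2/2$ has eigenvalues $M$ and $-\gamma^2/M$. This function is therefore an extension of $\mu_1$ in $\F(M)$, and equality holds in the last display. The other three terms in Proposition~\ref{p:id} follow by changing the signs of $\gamma$ and $x_1$. \qed

\subsection{Proof of Theorem~\ref{t:ub}}

\paragraph{Part (i).} The function $U_t[\pm\mu_t]$ belongs to $\F(M)$ and equals $\pm\mu_t$ on $S_t$. Hence, for every $w$,
\begin{equation}\label{valid}
\pm w(\mu_t)+\bar b(w)\ge\nu(U_t[\pm\mu_t]).
\end{equation}
The upper limit of $\wh C_n$ can thus fall below $\max T(\mu)$ only if
\[
\sum_i\wh w^+_{1,i}\varepsilon_i-\sum_i\wh w^-_{0,i}\varepsilon_i<-\kappa(|\wh w_1^+|+|\wh w_0^-|).
\]
Condition on the first half of the sample and on all running variables. The weights are then fixed, and the two sums involve different observations. By the sub-Gaussian tail bound, the event has probability at most $e^{-\kappa^2/(2\sigma^2)}=\alpha/2$. The lower limit is treated in the same way.

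\paragraph{Part (ii).} It suffices to show that $\wh V_t^\pm\le\nu(U_t[\pm\mu_t])+O_P(\delta_n(\beta))$ uniformly. The four cases are identical, so we take the plus sign, drop the index $t$, and write $\mu=\mu_t$ and $U=U_t[\mu_t]$. Let
\[
\delta=\delta_n(\beta),\qquad \ell=\delta^{1/(\beta-1)},\qquad\text{so that}\qquad\delta\le\ell\le\sqrt\delta\quad\text{and}\quad n\delta^5\ell^{k-1}\ge1 .
\]
All statements below are for sufficiently large $n$.

Let $\mathcal E_n$ be the event that $\mu$ fits and that every ball in $S$ of radius $b\ge C_1(\log n/n)^{1/k}$ contains at least $cnb^k$ observations from each half of the sample. Then $P(\mathcal E_n)\to1$ uniformly for suitable $c$ and $C_1$. Indeed, balls have VC dimension $k+1$ and so pick out at most $(n+1)^{k+1}$ subsets of the sample. A union bound shows that $\mu$ fails to fit with probability at most $2/(n+1)$. Also, each ball of radius $b$ contains a dyadic cube with side at least $b/(2\sqrt k)$. There are $O(n)$ relevant cubes, and Chernoff's bound applies to each.

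Since $\delta\ge n^{-2/(k+9)}$ and $2/(k+9)<1/k$ for $k\le8$, the count bound applies to all balls whose radius is at least a fixed multiple of $\delta$. We next prove three lemmas.

\begin{lemma}\label{l:pilot}
On $\mathcal E_n$, we have $\|\wh\mu-\mu\|\le C(\log n/n)^{(\beta-1)/(2\beta+k)}\le C\delta$.
\end{lemma}

\begin{proof}
Let $b$ be the largest grid value with $L(2b)^{\beta-2}\le\omega(b)$. It is of exact order $(\log n/n)^{1/(2\beta+k)}$. The function $\mu$ is $b$-regular and fits. Regularity at one scale implies regularity at all smaller scales, so $\wh\mu$ is also $b$-regular and fits.

Put $g=\wh\mu-\mu$. Any point of $S$ lies in a ball $B\subset S$ of radius $b$. Let $R$ be the quadratic polynomial that has the value and gradient of $g$ at the center of $B$, and whose Hessian is the average of $\nabla^2g$ over $B$. On $B$,
\[
|g-R|\le\omega(b)b^2,\qquad|\nabla g-\nabla R|\le2\omega(b)b .
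\]
By equivalence of norms on quadratic polynomials, $\sup_B|\nabla R|\le C_k\sup_B|R|/b$ for some $C_k\ge1$. Take a ball $B'\subset B$ of radius $b/(4C_k)$ that contains a maximizer of $|R|$ over $B$. On $B'$, the polynomial $R$ does not change sign, and $|R|\ge\sup_B|R|/2$. Both $\mu$ and $\wh\mu$ fit, so the first-half sample average of $g$ over $B'$ is at most $C\sqrt{\log n/(nb^k)}=C\omega(b)b^2$ in absolute value. It follows that $\sup_B|R|\le C\omega(b)b^2$, and hence that $\|g\|\le C\omega(b)b$. This is the first inequality. The second is immediate for $\beta=2$, and holds for $\beta>2$ because $2\beta+k<5\beta+k-6$.
\end{proof}

\begin{lemma}\label{l:cell}
Let $B(y,2\delta)\subset S$ and $|v|\le3D$. On $\mathcal E_n$ there is a $w^{y,v}\in\W$, supported on the observations in $B(y,2\delta)$, such that $\sum_i|w_i^{y,v}|\le C/\delta$, $\max_i|w_i^{y,v}|\le C/(n\delta^{k+1})$, and
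\[
\big|w^{y,v}(g)-\{g(y)-v^\top\nabla g(y)\}\big|\le C\delta\quad\text{for all }g\in\F(2M).
\]
\end{lemma}

\begin{proof}
Let $B_0,B_1,\dots,B_k$ be the balls of radius $\delta/(4k)$ around $y,y+\delta e_1,\dots,y+\delta e_k$. Each contains at least $cn\delta^k$ second-half observations. Let $\bar X_j$ and $\bar g_j$ be the averages of $X_i$ and $g(X_i)$ over those in $B_j$. The matrix with columns $(\bar X_j-\bar X_0)/\delta$, $j=1,\dots,k$, is within $1/2$ of the identity in operator norm. Hence there is a unique $a\in\R^k$ with
\[
\bar X_0+\sum_ja_j(\bar X_j-\bar X_0)=y-v,\qquad\text{and}\qquad\sum_j|a_j|\le8\sqrt k\,D/\delta .
\]
Define $w^{y,v}(g)=\bar g_0+\sum_ja_j(\bar g_j-\bar g_0)$. The bounds on the weights follow. Since $|\bar g_j-\bar g_0|\le2\delta\sup_S|\nabla g|$, we have $w^{y,v}\in\W$. For affine $g$, we have $w^{y,v}(g)=g(y-v)$. Any $g\in\F(2M)$ is within $4M\delta^2$ of its tangent plane at $y$ throughout $B(y,2\delta)$, which gives the last claim.
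\end{proof}

\begin{lemma}\label{l:layer}
There is a constant $C_2$ such that the following holds on $\mathcal E_n$. For every $m\in\F(M)$ and $z\in\B$, some $w\in\W$ with $|w|\le C_2\delta$ satisfies
\[
m(z)\le U(z)+w(m-\mu)+C_2\delta .
\]
\end{lemma}

\begin{proof}
We first describe a thin layer near an arbitrary $y^*\in S$. Let $B\subset S$ be a ball of radius $r$ containing $y^*$, and let $e$ be a unit vector pointing from $y^*$ towards its center (any unit vector if $y^*$ is the center). Then $B(y^*+re/2,r/2)\subset B$. Let $u^1,\dots,u^J$ be the points of norm at most $\ell\sqrt{r/2}$ in a cubic lattice with spacing $5\delta$ in the subspace orthogonal to $e$. Then $J\ge c(\ell/\delta)^{k-1}$. Put $y^j=y^*+3\delta e+u^j$. The balls $B(y^j,2\delta)$ are disjoint. They lie in $B$, because for $\delta\le r/10$,
\[
(r/2-3\delta)^2+|u^j|^2\le(r/2-3\delta)^2+r\delta/2\le(r/2-2\delta)^2 .
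\]

Put $g=m-\mu\in\F(2M)$. We claim that there are a $y^*$ and vectors $v^j$ with $|v^j|\le3D$ such that
\begin{equation}\label{claim}
m(z)\le U(z)+g(y^j)-(v^j)^\top\nabla g(y^j)+C\delta,\qquad j=1,\dots,J.
\end{equation}

\emph{Case 1: $|\nabla g(z)|\le3MD$.} Let $p=\nabla m(z)$ and $\phi(y)=Q_\mu(y,z,p)$, and let $y^*$ minimize $\phi$ over $S$. By \eqref{U}, $\phi(y^*)\le U(z)$. The function $v_\mu$ is $1$-Lipschitz and satisfies $|v_\mu|\le3D$ on $S$. By \eqref{grad}, $\phi$ is $6MD$-Lipschitz on $B$. If $\beta=2$, then $\ell=\delta$, and so $\phi(y^j)\le\phi(y^*)+C\delta$.

If $\beta>2$, then \eqref{grad} shows that $\phi$ is continuously differentiable on $B$, with
\[
|\nabla\phi(x)-\nabla\phi(y)|\le3DL|x-y|^{\beta-2}+2M|x-y| .
\]
As $y^*$ minimizes $\phi$ over $B$, the gradient $\nabla\phi(y^*)$ is a multiple of $e$, possibly zero. It is thus orthogonal to $u^j$, and again
\[
\phi(y^j)-\phi(y^*)\le3\delta|\nabla\phi(y^*)|+C\ell^{\beta-1}\le C\delta .
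\]
For either range of $\beta$, (W1) and \eqref{pert} give
\[
m(z)\le Q_m(y^j,z,p)\le\phi(y^j)+g(y^j)-v_\mu(y^j)^\top\nabla g(y^j).
\]
This proves \eqref{claim} with $v^j=v_\mu(y^j)$.

\emph{Case 2: $|\nabla g(z)|>3MD$.} Then $|\nabla g|\ge MD$ on $S$. Take any $y^*$, and let $v^j=y^j-z-D\nabla g(y^j)/|\nabla g(y^j)|$. Since $\mu(z)\le U(z)$, Taylor's theorem gives
\[
m(z)\le U(z)+g(y^j)+\nabla g(y^j)^\top(z-y^j)+MD^2\le U(z)+g(y^j)-(v^j)^\top\nabla g(y^j).
\]

Given \eqref{claim}, let $w=J^{-1}\sum_jw^{y^j,v^j}\in\W$. Lemma~\ref{l:cell} yields the stated inequality. The summands have disjoint supports, so
\[
|w|^2\le\frac{C}{Jn\delta^{k+2}}\le\frac{C}{n\delta^3\ell^{k-1}}\le C\delta^2.\qedhere
\]
\end{proof}

We now complete the proof of part (ii). Work on $\mathcal E_n$, and let $\W'=\{w\in\W:|w|\le C_2\delta\}$, which is compact and convex. In Lemma~\ref{l:layer}, bound $w(m-\mu)$ by its maximum over $\W'$ and then integrate over $z$. This gives
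\[
\sup_{m\in\F(M)}\min_{w\in\W'}\{\nu(m)-w(m)+w(\mu)\}\le\nu(U)+C_2\delta .
\]
The expression in braces is affine in each of $w$ and $m$, and continuous when $\F(M)$ carries the topology of locally uniform convergence. By the minimax theorem \citep{sion}, the supremum and the minimum can be exchanged. Hence there is a single $w^*\in\W$ with
\begin{equation}\label{oracle}
w^*(\mu)+\bar b(w^*)+\kappa|w^*|\le\nu(U)+C\delta .
\end{equation}
Replacing $\mu$ by $\wh\mu$ changes the left-hand side by at most $\|\wh\mu-\mu\|$, for any weights in $\W$. The definition of $\wh w$ and Lemma~\ref{l:pilot} therefore show that $\wh w$ also satisfies \eqref{oracle}, with a larger $C$. Combining this with \eqref{valid} gives $|\wh w|\le C\delta$. Thus
\[
\wh V^+\le\nu(U)+C\delta+\sum_i\wh w_i\varepsilon_i\quad\text{on }\mathcal E_n .
\]
Both $\mathcal E_n$ and $\wh w$ are determined by the first half of the sample and the running variables. Conditional on these, the last sum has mean zero and, on $\mathcal E_n$, variance at most $C\delta^2$. Chebyshev's inequality completes the proof.

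\paragraph{Part (iii).} Let $\delta=n^{-1/5}$. As $k=2$, Lemma~\ref{l:cell} holds for this $\delta$ as well, and Lemma~\ref{l:pilot} with $\beta=3$ gives $\|\wh\mu-\mu\|\le C(\log n/n)^{1/4}\le C\delta$. It therefore suffices to verify \eqref{oracle}. By symmetry we consider $t=1$ and the plus sign.

By the proof of Theorem~\ref{t:id}(iii), $U(z)=q_{\mu,y(z)}(z)$ with $y(z)=z+(d,d\gamma/M)$. Put $y^z=y(z)+2\delta e_1$. A ball of radius $r$ in $S_1$ that contains $y(z)$ must have center $y(z)+re_1$, so $B(y^z,2\delta)\subset S_1$. For $m\in\F(M)$ and $g=m-\mu$,
\[
m(z)\le q_{m,y^z}(z)\le U(z)+C\delta+g(y^z)-(y^z-z)^\top\nabla g(y^z).
\]
By Lemma~\ref{l:cell}, the weights $w^*=\int w^{y^z,\,y^z-z}\,d\nu(z)\in\W$ satisfy $w^*(\mu)+\bar b(w^*)\le\nu(U)+C\delta$. Each observation receives weight only from a set of $z$ of $\nu$-measure at most $C\delta$. Hence $\max_i|w_i^*|\le C/(n\delta^2)$ and $\sum_i|w_i^*|\le C/\delta$. It follows that $|w^*|^2\le C/(n\delta^3)=C\delta^2$, which proves \eqref{oracle}. \qed

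\subsection{Proof of Theorem~\ref{t:lb}}

By rescaling the outcome and translating along the boundary, we may assume that $M=1$ and $0\in\B$. We consider pairs $\mu=(0,g)$, and write $S=S_1$ and $U_g=U_1[g]$. By Proposition~\ref{p:id}, $\max T(0,g)$ equals $\nu(U_g)$ plus a constant.

Let $\mathcal G$ be the set of twice continuously differentiable $g\in\F(\eta)$ that vanish on the edge $\{x_1=d\}$ and outside $B(de_1,r)$. Here $\eta\le d/(4D)$ is a small constant, fixed in Step 1. For $g\in\mathcal G$, we have $|g|\le\eta r^2$ and $|\nabla g|\le\eta r\le d/2$. On the edge, $\nabla g(d,u)=a_g(u)e_1$ for a scalar function $a_g$.

\paragraph{Step 1: Lowering the slope raises the bound.} We show that, for $g,\tilde g\in\mathcal G$,
\begin{equation}\label{mono}
a_{\tilde g}\le a_g\quad\text{implies}\quad U_{\tilde g}\ge U_g\text{ on }\B .
\end{equation}
Let $z\in\B$ and $|p+de_1|\le d/2$. For $y\in S$, the first coordinate of $v_g(y)$ is at least $d/2$, and $|v_g(y)|\le2D$. This has two consequences.
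\begin{enumerate}
\item[(a)] By \eqref{grad}, $\partial Q_g/\partial y_1\ge d/2-2\eta D\ge0$. Hence $Q_g(y,z,p)\ge Q_g((d,y'),z,p)$ for all $y$ in the half-ball $S\cap B(de_1,r)$.
\item[(b)] At $y=(d,u)$, the value $Q_g(y,z,p)$ depends on $g$ only through $a=a_g(u)$. Its derivative with respect to $a$ is $-(d+a-p_1)/2$, which is negative for $|a|\le d/2$.
\end{enumerate}
Next, the maximizing $p$ in \eqref{U} lies in the stated range. By \eqref{Q}, for all $y\in S$,
\[
Q_g(y,z,-de_1)\ge\tfrac12dy_1+\tfrac14(|y-z|^2-d^2)-C\eta\ge\tfrac12d^2-C\eta,
\]
so $U_g(z)\ge d^2/2-C\eta$. On the other hand, with $a=a_g(z')$,
\[
Q_g(z+de_1,z,p)=\tfrac12d^2-da-\tfrac14|p+de_1-ae_1|^2 .
\]
A maximizer therefore satisfies $|p+de_1|\le C\sqrt\eta$. We fix $\eta$ so small that this bound is at most $d/2$.

Let $p$ be a maximizer for $g$. For $y$ in the half-ball, (a) and (b) give
\[
Q_{\tilde g}(y,z,p)\ge Q_{\tilde g}((d,y'),z,p)\ge Q_g((d,y'),z,p)\ge U_g(z).
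\]
For all other $y\in S$, we have $Q_{\tilde g}(y,z,p)=Q_g(y,z,p)\ge U_g(z)$. This proves \eqref{mono}.

\paragraph{Step 2: Bounds on a patch of the boundary.} Let $0<\rho\le\min\{r/4,d/2\}$. Let $u^1,\dots,u^k\in\R^{k-1}$ be the vertices of a regular simplex centered at zero, with $|u^i|=\rho$. Let $Z$ be the set of $z\in\B$ such that $2z'=\sum_i\pi_iu^i$ for some weights $\pi_i\ge1/(2k)$ that sum to one. This is a neighborhood of $0$ in $\B$, so $\nu(Z)>0$. Define
\begin{gather*}
\theta(z)=\frac{d^2-|z|^2}2+\frac{\rho^2}4,\qquad a_*(u)=\sqrt{4d^2+|u|^2-\rho^2}-2d,\\
\Sigma_g(u)=\tfrac14\{a_*(u)-a_g(u)\}\{4d+a_*(u)+a_g(u)\}.
\end{gather*}
The function $a_*$ is $1$-Lipschitz, vanishes for $|u|=\rho$, is positive for $|u|>\rho$, and is at least $-d/2$. Hence $\Sigma_g$ has the sign of $a_*-a_g$, and $|\Sigma_g|\ge\frac{3d}4|a_*-a_g|$.

Fix $z\in Z$ and let $p_z=-de_1-z$, which is in the range covered by (a). Direct calculation gives, for $y=(d,u)$,
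\begin{equation}\label{edge}
p_z-\nabla q_{g,y}(z)=(-a_g(u),\,u-2z'),\qquad Q_g(y,z,p_z)=\theta(z)+\Sigma_g(u).
\end{equation}
For $y\in S$ outside $B(de_1,r)$, it gives
\[
Q_g(y,z,p_z)=\theta(z)+\tfrac14(|y-de_1|^2-\rho^2)+d(y_1-d)\ge\theta(z)+\tfrac14(r^2-\rho^2).
\]
The last term is the value of $\Sigma_g(u)$ at $|u|=r$. Together with (a), this shows that
\begin{equation}\label{low}
U_g(z)\ge\theta(z)+\min_{|u|\le r}\Sigma_g(u).
\end{equation}

For a bound in the other direction, take any $\xi^1,\dots,\xi^k\in\R^{k-1}$ of norm at most $r$, and let $\pi$ be the weights associated with $z$. Then $U_g(z)\le\max_p\sum_i\pi_iQ_g((d,\xi^i),z,p)$. The sum is a quadratic in $p$ with Hessian $-I/2$, so its maximum equals its value at $p_z$ plus the squared norm of its gradient there. By \eqref{edge},
\begin{equation}\label{up}
U_g(z)\le\theta(z)+\sum_i\pi_i\Sigma_g(\xi^i)+\frac14\Big(\sum_i\pi_ia_g(\xi^i)\Big)^2+\frac14\Big|\sum_i\pi_i(\xi^i-u^i)\Big|^2 .
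\end{equation}

\paragraph{Step 3: A base function.} Let $\psi:\R^k\to[0,1]$ be infinitely differentiable, equal to one on $B(0,2)$, and zero outside $B(0,3)$. Put $\Psi(x)=x_1\psi(x)$ and $\chi(x)=\psi((x-de_1)/\rho)$, and define
\[
g_0(x)=(x_1-d)\,a_*(x')\,\chi(x).
\]
On the support of $\chi$, as $\rho\to0$, we have $|x_1-d|\le3\rho$, $a_*=O(\rho^2)$, $\nabla a_*=O(\rho)$, and $\nabla^2a_*=O(1)$. Hence $\nabla^2g_0=O(\rho)$. We fix $\rho$ so small that $g_0\in\F(\eta/3)$. Then $g_0\in\mathcal G$, and $a_{g_0}\le a_*$ with equality for $|u|\le2\rho$.

\paragraph{Step 4: Proof of part (i).} Let $y^i=(d,u^i)$, and define
\[
g(x)=g_0(x)-\lambda(x_1-d)\,\chi(x)\prod_{i=1}^k|x-y^i|^{\beta-1}.
\]
The second term is smooth away from the $y^i$. Near $y^i$, it is a smooth function times $(x_1-d)|x-y^i|^{\beta-1}$, which is positively homogeneous of degree $\beta$ about $y^i$. It follows that $g$ is twice continuously differentiable with a H\"older Hessian of order $\beta-2$, and that $g$ is infinitely differentiable if $\beta=3$. Fix $\lambda>0$ so small that $g\in\F(2\eta/3)$. Then $g\in\mathcal G$, and $\mu=(0,g)\in\HH(\beta,L)$ for some finite $L$.

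We have $a_g(u^i)=\Sigma_g(u^i)=0$. Thus \eqref{up} with $\xi^i=u^i$ gives $U_g\le\theta$ on $Z$. Moreover,
\[
a_*(u)-a_g(u)=a_*(u)\{1-\chi(d,u)\}+\lambda\chi(d,u)\prod_i|u-u^i|^{\beta-1}.
\]
This function is continuous, positive except at the $u^i$, and of exact order $|u-u^i|^{\beta-1}$ near $u^i$. It is therefore at least $c\min_i|u-u^i|^{\beta-1}$ for $|u|\le r$.

Let $\delta=\delta_n(\beta)$ and $\ell=\delta^{1/(\beta-1)}$, and for $\zeta>0$ put
\[
\tilde g(x)=g(x)-\zeta\delta^2\sum_{i=1}^k\Psi\Big(\frac{x_1-d}\delta,\frac{x'-u^i}\ell\Big).
\]
As $\ell\ge\delta$, the Hessian of the perturbation is bounded by $C\zeta$. Thus $\tilde g\in\mathcal G$ for small $\zeta$ and large $n$. We have $a_{\tilde g}\le a_g$ everywhere, and $a_{\tilde g}\le a_g-\zeta\delta$ within distance $\ell$ of each $u^i$. Hence, for $|u|\le r$,
\[
a_*(u)-a_{\tilde g}(u)\ge\min\{\zeta\delta,c\ell^{\beta-1}\}=\zeta\delta
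\]
if $\zeta$ is small. By \eqref{low}, $U_{\tilde g}\ge\theta+3d\zeta\delta/4$ on $Z$. By \eqref{mono}, $U_{\tilde g}\ge U_g$ on the rest of $\B$. We conclude that
\[
\nu(U_{\tilde g})-\nu(U_g)\ge\tfrac34d\,\nu(Z)\,\zeta\delta,\qquad n\int_S(\tilde g-g)^2\le C\zeta^2n\delta^5\ell^{k-1}=C\zeta^2 .
\]
Part (i) follows from \eqref{two} by taking $\zeta$ small.

\paragraph{Step 5: Proof of part (ii).} Let $\delta=\delta_n(2)$ and $\zeta>0$. Choose $J\ge\zeta/(7\sqrt\delta)$ points $s^1,\dots,s^J\in\R^{k-1}$ that lie within distance $\zeta\sqrt\delta$ of $u^1$ and are at least $7\delta$ apart. Put
\[
g_j=g_0+\Delta_j,\qquad\Delta_j(x)=\zeta\delta^2\,\Psi\big((x-(d,s^j))/\delta\big).
\]
For small $\zeta$ and large $n$, we have $g_j\in\mathcal G$. As $a_{g_j}\ge a_{g_0}$, \eqref{mono} gives $U_{g_j}\le U_{g_0}$ on $\B$. By \eqref{low}, $U_{g_0}\ge\theta$ on $Z$.

Now apply \eqref{up} to $g_j$, with $\xi^1=s^j$ and $\xi^i=u^i$ for $i\ge2$. For large $n$, the terms with $i\ge2$ vanish. Also $a_{g_j}(s^j)=a_*(s^j)+\zeta\delta$, so that $\Sigma_{g_j}(s^j)\le-3d\zeta\delta/4$ and $|a_{g_j}(s^j)|\le2\zeta\sqrt\delta$. Hence, on $Z$ and for small $\zeta$,
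\[
U_{g_j}\le\theta-\frac{3d}{8k}\zeta\delta+\frac54\zeta^2\delta\le\theta-\frac d{4k}\zeta\delta .
\]
It follows that, for every $j$,
\begin{equation}\label{gap}
\max T(0,g_0)-\max T(0,g_j)\ge\frac{d\,\nu(Z)}{4k}\,\zeta\delta .
\end{equation}

Write $P_j=P_{(0,g_j)}$ and $\Lambda_j=dP_j/dP_0$. Then
\[
\E_0(\Lambda_j\Lambda_l)=\big(\E\exp\{\Delta_j(X_i)\Delta_l(X_i)\mathbf 1\{X_i\in S\}/\sigma^2\}\big)^n .
\]
For $j\ne l$ this equals one, because the supports are disjoint. For $j=l$ it is at most $\exp(C\zeta^2n\delta^{k+4})=n^{C\zeta^2}$. The $\chi^2$-divergence of $J^{-1}\sum_{j=1}^JP_j$ from $P_0$ is thus at most $n^{C\zeta^2}/J$. Since $J$ grows polynomially in $n$, this tends to zero for a sufficiently small fixed $\zeta$.

By \eqref{cover}, $C_n$ contains $\max T(0,g_0)$ with probability at least $1-\alpha-o(1)$ under $P_0$. The same then holds under the mixture, and hence under some $P_j$. Under that $P_j$, the interval also contains $\min T(0,g_j)$ with probability at least $1-\alpha-o(1)$. When both events occur, \eqref{gap} gives $|C_n|\ge|T(0,g_j)|+c\delta$. \qed

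\end{document}
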